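# Reward-Biased Maximum Likelihood Is Minimax Optimal among Deterministic Likelihood Policies for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung, Hsieh, Liu and Kumar showed that reward-biased maximum likelihood estimation (RBMLE) has regret $\mathcal O(d\sqrt T\log T)$ in $d$-dimensional linear bandits with adaptively chosen contexts. We prove that no deterministic use of the likelihood can improve this order in $T$. Among deterministic policies that see the past only through the likelihood function, the minimax regret is $\Theta(\min\{T,\,d\sqrt T\log(2+T/d^2)\})$ for every $d\ge2$, every horizon $T$, and every number of arms $K\ge2$. RBMLE attains this rate. We also show that, as $d$ grows, the best ridge index improves the leading constant of the original algorithm by exactly $\sqrt2$, and that the bias $\alpha(t)=\sqrt{2t}$ achieves this.

## 1 Introduction

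A controller that treats its maximum likelihood estimate as the truth may stop learning before it finds the optimal action (Borkar and Varaiya 1979). The remedy of Kumar and Becker (1982) is to act on a maximizer of
$$\ell(\mathcal F_t;\theta)+\alpha(t)J(\theta),$$
where $\ell$ is the log-likelihood and $J(\theta)$ is the optimal reward under $\theta$. This rule uses no randomization, and it retains nothing from the past except the likelihood.

Hung et al. (2021) applied the rule to linear contextual bandits. With a Gaussian likelihood and a ridge penalty, it becomes the LinRBMLE index
$$\widehat\theta_t^\top x+\tfrac12\alpha(t)\|x\|^2_{V_t^{-1}}.\tag{1}$$
For $\alpha(t)=\sqrt t$ they proved a regret bound of $\mathcal O(d\sqrt T\log T)$ against an adaptive adversary.

This bound exceeds the known lower bounds by a factor of at least $\sqrt{\log T}$, and by $\sqrt{d\log T}$ when there are two arms (Li, Wang, and Zhou 2019; Jin 2026). One might hope to close the gap through a sharper analysis, another bias term, or another penalty. We show that none of these can succeed. The contributions are the following.

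- **A lower bound for the whole principle.** Every deterministic policy that depends on the past only through the likelihood has regret $\Omega(\min\{T,d\sqrt T\log(2+T/d^2)\})$, even with two arms. The policy need not be continuous, monotone, or of index form. LinRBMLE with ridge parameter $d$ matches the bound in every regime.
- **A separation.** With two arms, such policies need on the order of $d^2$ rounds before their regret becomes sublinear. Randomized policies that use the same statistics need only on the order of $d$ rounds.
- **The best bias term.** For fixed $d$ and large $T$, the worst-case regret of (1) with $\alpha(t)=\sqrt t$ lies between $d-2$ and $d$ times $\sqrt T\log T$. Taking $\alpha(t)=\sqrt{2t}$ divides both numbers by $\sqrt2$. No index built from the ridge estimate and its width goes below $(d-2)/\sqrt2$.

## 2 Problem Setup

We use the standard linear bandit of Hung et al. (2021). In round $t$ an adversary reveals contexts $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\mathbb R^d$, chosen as a function of the history. The learner picks an arm $a_t$, with context $x_t:=x_{t,a_t}$, and receives $r_t=\theta_*^\top x_t+\varepsilon_t$. Here $\|\theta_*\|\le1$, and $\varepsilon_t$ is $1$-sub-Gaussian given the information $\mathcal F_t$ available just before $r_t$. The regret is
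$$\mathcal R(T):=\sum_{t=1}^T\Big(\max_a\theta_*^\top x_{t,a}-\theta_*^\top x_t\Big).$$

An *instance* consists of $\theta_*$, an adversary and a noise law. We write $\mathcal W_T(\pi)$ for the supremum of $\mathbb E\mathcal R(T)$ over instances under the policy $\pi$. Since the supremum is joint, the adversary may depend on $\theta_*$ and on $\pi$. The guarantee of Hung et al. covers such adversaries, as does the minimax formulation of Jin (2026). All our lower bounds use independent $\mathcal N(0,1)$ noise.

Define
$$A_t:=\sum_{s<t}x_sx_s^\top,\quad b_t:=\sum_{s<t}r_sx_s,\quad V_t:=A_t+\lambda I,\quad \widehat\theta_t:=V_t^{-1}b_t,$$
where $\lambda\ge1$. Up to a term free of $\theta$, the Gaussian log-likelihood is $\theta^\top b_t-\frac12\theta^\top A_t\theta$. Knowing the likelihood up to a constant factor is therefore the same as knowing $(A_t,b_t)$.

**Definition 1.** A *deterministic likelihood policy* is a sequence of Borel maps
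$$a_t=\pi_t(A_t,b_t,x_{t,1},\dots,x_{t,K}).$$
The maps may depend on $d$, $K$ and $T$.

With ties broken by a fixed rule, this class contains RBMLE for every bias and penalty that are functions of $t$, $\theta$ and the current contexts. It also contains LinUCB and OFUL, as well as Bayes-UCB, linear GP-UCB and Knowledge Gradient under any fixed prior.

## 3 Limits of Deterministic Likelihood Policies

### 3.1 Regret Bound for the LinRBMLE Index

We first need a version of the bound of Hung et al. with a sharp leading term. Let $\bar L:=d\log(1+T/(d\lambda))$.

**Theorem 1.** For $c>0$, LinRBMLE with $\alpha(t)=c\sqrt t$ satisfies
$$\mathcal W_T\le\sqrt T\left[\max\Big\{\frac1c,\frac c2\Big\}\bar L+\frac\lambda c+\frac{cd}{2\lambda}+\sqrt{2(\lambda+\bar L)}\right].$$

The proof is in Appendix A.

### 3.2 Regret Lower Bound for All Deterministic Likelihood Policies

The next theorem is the main result. It is proved in Appendix B.

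**Theorem 2.** There is a universal constant $c_0>0$ such that, for all $d\ge2$, $K\ge2$ and $T\ge1$, every deterministic likelihood policy $\pi$ satisfies
$$\mathcal W_T(\pi)\ge c_0\min\big\{T,\ d\sqrt T\log(2+T/d^2)\big\}.$$

Theorem 1 with $\lambda=d$, together with the trivial bound $\mathcal R(T)\le2T$, gives a matching upper bound.

**Corollary 1.** The minimax regret of deterministic likelihood policies is $\Theta(\min\{T,d\sqrt T\log(2+T/d^2)\})$, uniformly over $d,K\ge2$ and $T\ge1$. LinRBMLE attains it with $\alpha(t)=\sqrt t$ and $\lambda=d$.

**Remark 1.** The proof of Theorem 2 confronts the policy with a dilemma. A *reference instance* takes it through $\Theta(T)$ states. At each state there is a test arm that is worse than the zero vector by about $q\asymp d\log(T/d^2)/\sqrt T$. If the policy usually accepts the test arms, it pays $\Omega(qT)$.

Otherwise there is one state at which it usually declines. For that state we build a *disguised instance*, in which the test arm is better than zero by about $q$, although $(A_t,b_t)$ has nearly the same distribution. The adversary then offers the test arm only in rounds when it will be declined. The likelihood never changes again, and the policy again pays $\Omega(qT)$.

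The work lies in the disguise. A general policy can inspect $A_t$ for traces of adaptive sampling, so a large estimation error is not enough. The joint law of $A_t$ and $b_t$ must be matched as well.

**Remark 2.** Determinism cannot be dropped from Theorem 2. For $K=2$, inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020) applied to $\widehat\theta_t$ has expected regret at most $2\sqrt{dT(1+\log(1+T/d^2))}$. Appendix A repeats this known calculation in our noise model. For $T\ge d^2$, determinism thus costs a likelihood policy a factor of $\Omega(\sqrt{d\log(2+T/d^2)})$.

**Remark 3.** With the identity link, the GLM-RBMLE algorithm of Hung et al. is a deterministic likelihood policy for every choice of its schedules $\alpha(t)$ and $\eta(t)$. Hence the order $\sqrt T\log T$ in their generalized linear bound cannot be improved for all links either.

## 4 The Optimal Bias Term

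We now turn to leading constants. A *ridge index policy* picks an arm that maximizes
$$F_t\big(\widehat\theta_t^\top x_{t,a},\ \|x_{t,a}\|_{V_t^{-1}}\big),$$
where $F_t$ is strictly increasing in its first argument. The function $F_t$ is common to all arms, but it may depend on the horizon, the entire history and internal randomness. This covers LinRBMLE with any data-dependent bias, LinUCB with any radius, and the capped quadratic bonus of Oh and Lee (2026).

**Theorem 3.** Fix $d\ge3$, $K\ge2$ and $\lambda\ge1$, and let $T\to\infty$.

(a) Every ridge index policy satisfies
$$\mathcal W_T\ge\Big(\frac{d-2}{\sqrt2}-o(1)\Big)\sqrt T\log T,$$
while LinRBMLE with $\alpha(t)=\sqrt{2t}$ satisfies $\mathcal W_T\le(d/\sqrt2+o(1))\sqrt T\log T$.

(b) LinRBMLE with $\alpha(t)=\sqrt t$ satisfies
$$(d-2-o(1))\sqrt T\log T\le\mathcal W_T\le(d+o(1))\sqrt T\log T.$$

The proof is in Appendix C.

**Remark 4.** The bias $\sqrt{2t}$ needs neither the horizon nor a confidence level. It is asymptotically optimal among ridge indices up to the factor $d/(d-2)$, and its leading constant is strictly smaller than that of $\sqrt t$ for every $d\ge7$.

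## 5 Related Work

RBMLE originates with Kumar and Becker (1982). Its regret was analyzed for multi-armed bandits by Liu et al. (2020) and for linear bandits by Hung et al. (2021). The latter bound has the same order as that of OFUL (Abbasi-Yadkori, Pál, and Szepesvári 2011). Oh and Lee (2026) showed that the quadratic bonus with a coefficient of order $\sqrt t$ can incur $\Omega(d\sqrt T)$ regret by exploring too much. Theorem 2 supplies the logarithm and applies to every deterministic likelihood policy.

For unrestricted policies, Li, Wang, and Zhou (2019) proved a lower bound of order $\sqrt{dT\log K\log(T/d)}$ when $K\le2^{d/2}$ and $T$ is large enough. We borrow their use of geometrically growing contexts. For adaptive contexts, Jin (2026) identified the minimax rate as $K^{1/4}\sqrt{dT}$, up to logarithms, when $2\le K\le d$ and $T\ge d^2$. Feel-Good Thompson Sampling, which samples from a reward-biased posterior, achieves $\mathcal O(\sqrt{\min\{K,d\}\,dT\log T})$ (Zhang 2022). A lower bound of order $d\sqrt T\log T$ therefore requires a restriction on the policy.

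That adaptive covariates can bias least squares by a logarithmic amount goes back to Lai and Wei (1982). Khamaru et al. (2021) and Lattimore (2023) obtained squared normalized errors of order $d\log T$ by coupling many auxiliary coordinates to one target coordinate. Our disguised instance uses this mechanism. The new steps are to make its sufficient statistics imitate those of a nonadaptive design, at any prescribed stage of a long experiment, and to turn this into regret. Lemma 5 is a bounded-context construction in the spirit of Lattimore (2023) and Chen et al. (2026). Anticipating the move of a deterministic learner is a standard device; see Krishnamurthy, Wu, and Syrgkanis (2018) for its use in bandits with confounded rewards.

## 6 Conclusion

Against an adaptive adversary, LinRBMLE has the best order of regret available to a deterministic policy based on the likelihood. Among ridge indices in high dimension, its leading constant can be lowered by $\sqrt2$ and no more.

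We have not optimized the constant in Theorem 2, and Theorem 3 leaves a gap between $d-2$ and $d$. Our lower bounds say nothing about static or i.i.d. contexts, or about any particular nonlinear link.

# Appendix

## A Proof of Theorem 1 and Remark 2

Write
$$\sigma_t:=\|x_t\|_{V_t^{-1}},\quad u_t:=(\widehat\theta_t-\theta_*)^\top x_t,\quad B_t:=\|\widehat\theta_t-\theta_*\|_{V_t}^2,\quad L_t:=\log\det(V_t/\lambda).$$
Then $\sigma_t\le1$, $L_{t+1}-L_t=\log(1+\sigma_t^2)$, and $L_{T+1}\le\bar L$.

**Lemma 1.** Under any policy,
$$B_{t+1}=B_t+\varepsilon_t^2-\frac{(\varepsilon_t-u_t)^2}{1+\sigma_t^2}.\tag{2}$$
Consequently $\mathbb EB_t\le\lambda+\mathbb EL_t$ and $\mathbb E\sum_{t\le T}u_t^2\le2(\lambda+\bar L)$.

**Proof.** Let $\Phi_t(\theta):=\lambda\|\theta\|^2+\sum_{s<t}(r_s-\theta^\top x_s)^2$, so that $B_t=\Phi_t(\theta_*)-\min\Phi_t$. By the recursive least squares identity, round $t$ increases the minimum by $(r_t-\widehat\theta_t^\top x_t)^2/(1+\sigma_t^2)$. This gives (2).

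The noise has conditional mean zero and variance at most one, so
$$\mathbb E[B_{t+1}-B_t\mid\mathcal F_t]\le\frac{\sigma_t^2-u_t^2}{1+\sigma_t^2}\le L_{t+1}-L_t-\frac{u_t^2}2.$$
Sum over $t$ and use $B_1\le\lambda$. $\square$

**Proof (Theorem 1).** As in Lemmas 1 and 2 of Hung et al., every $x$ satisfies
$$\theta_*^\top x\le\widehat\theta_t^\top x+\frac{\alpha(t)}2\|x\|^2_{V_t^{-1}}+\frac{B_t}{2\alpha(t)}.$$
Since $x_t$ maximizes (1), the regret in round $t$ is at most
$$\frac{B_t}{2c\sqrt t}+\frac{c\sqrt t}2\sigma_t^2+u_t.\tag{3}$$
By Cauchy–Schwarz, $\sigma_t^4\le x_t^\top V_t^{-2}x_t$. The Sherman–Morrison formula then gives
$$\sigma_t^2=\frac{\sigma_t^2}{1+\sigma_t^2}+\frac{\sigma_t^4}{1+\sigma_t^2}\le(L_{t+1}-L_t)+\big(\operatorname{tr}V_t^{-1}-\operatorname{tr}V_{t+1}^{-1}\big).$$
Sum (3), using Lemma 1 and $1/(2\sqrt t)\le\sqrt t-\sqrt{t-1}$. We obtain
$$\begin{aligned}\mathbb E\mathcal R(T)\le{}&\mathbb E\sum_{t=1}^T\Big[\frac1c(\sqrt t-\sqrt{t-1})L_t+\frac c2\sqrt t\,(L_{t+1}-L_t)\Big]\\&+\sqrt T\Big[\frac\lambda c+\frac{cd}{2\lambda}+\sqrt{2(\lambda+\bar L)}\Big].\end{aligned}$$
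Each summand is at most $\max\{1/c,c/2\}(\sqrt t\,L_{t+1}-\sqrt{t-1}\,L_t)$, and these terms telescope. $\square$

**Proof (Remark 2).** Let $\widehat\Delta_a$ be the estimated gap of arm $a$, and let $v_a:=(\widehat\theta_t-\theta_*)^\top x_{t,a}$. Play the non-greedy arm $a$ with probability $p_a=1/(2+\gamma\widehat\Delta_a)$ and the greedy arm otherwise. Then $\sum_ap_a\widehat\Delta_a\le1/\gamma$, and $1/p_a\le2+\gamma\widehat\Delta_a$ for both arms.

If $a^*$ is optimal, the expected regret of the round is
$$\sum_ap_a\widehat\Delta_a-\widehat\Delta_{a^*}+\sum_a(p_a-\mathbf 1\{a=a^*\})v_a.$$
By the AM–GM inequality, the last sum is at most $\frac\gamma4\sum_ap_av_a^2+\frac1\gamma(1/p_{a^*}-1)$. Hence
$$\mathbb E\mathcal R(T)\le\frac{2T}\gamma+\frac\gamma4\,\mathbb E\sum_tu_t^2.$$
Apply Lemma 1 with $\lambda=d$ and optimize over $\gamma$. $\square$

## B Proof of Theorem 2

Fix a deterministic likelihood policy $\pi$ and put $\delta:=10^{-4}$. Let $m\ge1$ and $J\ge7$ be integers, and define
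$$\nu:=mJ,\qquad\Lambda:=2^J\nu,\qquad N:=4^J\nu.$$
We will show that
$$2m\le d\ \text{ and }\ mN\le\delta T\quad\Longrightarrow\quad\mathcal W_T(\pi)\ge\frac{mJ\sqrt T}{16000}.\tag{4}$$
The two hypotheses of (4) are assumed until the final choice of $m$ and $J$. Our instances are random, which suffices because $\mathcal W_T(\pi)$ dominates any average over instances.

### B.1 Moves of the Adversary

The adversary has four moves.

- To *force* $x$, it gives all arms the context $x$.
- To *idle*, it forces $0$.
- To *offer* $x$, it presents $(x,0,\dots,0)$. The policy *accepts* if it picks arm 1.
- To *measure* a vector $w$ of any norm, it forces $w/\sqrt k$ for $k=\lfloor\|w\|^2\rfloor+1$ rounds.

Measuring $w$ adds
$$\big(ww^\top,\ w(w^\top\theta_*+g)\big)\tag{5}$$
to $(A,b)$, where $g$ is standard normal and independent of the past. The adversary can compute $g$ from the rewards and $\theta_*$. We call the pair $(w,g)$ a *record*. A single play of $x_t$ likewise gives the record $(x_t,\varepsilon_t)$.

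By (5), the statistics $(A,b)$ are unchanged when two records $(w,g)$ and $(w',g')$ are replaced by
$$\Big(\frac{w'+w}{\sqrt2},\frac{g'+g}{\sqrt2}\Big)\quad\text{and}\quad\Big(\frac{w'-w}{\sqrt2},\frac{g'-g}{\sqrt2}\Big).\tag{6}$$
This is a pathwise identity, so it holds even when $w'$ depends on $g$.

### B.2 States and Test Arms

Let $e_1,\dots,e_m,f_1,\dots,f_m$ be orthonormal. For a matrix $Z\in\mathbb R^{m\times m}$, put $h_i:=e_i+\sum_jZ_{ij}f_j$. Define
$$n:=\Big\lfloor\frac T{8m}\Big\rfloor,\quad M:=mn,\quad T_1:=\Big\lfloor\frac T4\Big\rfloor,\quad\kappa:=\frac{2^{J/n}-1}2,\quad q:=\sqrt{\frac{\delta\kappa\nu}2}.$$

There are $M$ *stages*. Write stage $s$ as $s=(j-1)n+r+1$, where $1\le j\le m$ and $0\le r<n$. Set
$$\rho_s:=2^{Jr/n}\nu,\quad p_s:=\sqrt{\kappa\rho_s},\quad y_s:=p_sf_j-qh_1,\quad y_s':=p_sf_j+qh_1.$$
The vector $y_s$ is the test arm.

The hypotheses give $n\ge J$, $T/16\le M\le T/8$ and $T_1\ge T/5$. Since $x\log2\le2^x-1\le x$ on $[0,1]$, we have $2\nu/T\le\kappa\le J/(2n)\le8\nu/T$. Together with $\nu\le\rho_s\le\Lambda$ and $\nu\Lambda\le mN$, this yields
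$$q\ge\frac{\sqrt\delta\,\nu}{\sqrt T},\qquad q^2\le p_s^2\le8\delta,\qquad2q^2M\le mN.\tag{7}$$

The weights at the start of stage $s$ are
$$N_{s,i}:=N+2q^2(s-1)\mathbf 1\{i=1\},\qquad P_{s,l}:=\begin{cases}\Lambda,&l<j,\\ \rho_s,&l=j,\\ \nu,&l>j.\end{cases}$$
For $Y=(Z,\widehat\mu,\widehat\phi)$ with $\widehat\mu,\widehat\phi\in\mathbb R^m$, the *state* $(s,Y)$ is
$$A=\sum_iN_{s,i}h_ih_i^\top+\sum_lP_{s,l}f_lf_l^\top,\qquad b=\sum_iN_{s,i}\widehat\mu_ih_i+\sum_lP_{s,l}\widehat\phi_lf_l.\tag{8}$$

Let $\chi_{s,t}(Y)=1$ if $\|y_s\|\le1$ and $\pi_t$ accepts $y_s$ in this state, and let $\chi_{s,t}(Y)=0$ otherwise. This is well defined by Definition 1. Define the time average
$$\bar\chi_s(Y):=\frac1{T_1}\sum_{\tau=T_1}^{2T_1-1}\chi_{s,\tau+2s-1}(Y).$$
All rounds in this sum lie in $(T_1,T)$.

Finally, put $\bar\mu_i:=\frac12\mathbf 1\{i=1\}$. Let $\Pi_s$ be the law under which all coordinates of $Y$ are independent and
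$$Z_{il}\sim\mathcal N\Big(0,\frac1m\Big),\quad\widehat\mu_i\sim\mathcal N\Big(\bar\mu_i,\frac\delta m+\frac1{N_{s,i}}\Big),\quad\widehat\phi_l\sim\mathcal N\Big(0,\frac1{P_{s,l}}\Big).$$
The *acceptance rate* of stage $s$ is $\omega_s:=\mathbb E_{\Pi_s}\bar\chi_s(Y)$.

Both instances below begin with a preparation phase that should end by round $T_1$. We first describe idealized runs. In these, the norm constraints on $\theta_*,y_s,y_s'$ are ignored, and later moves are postponed if the preparation overruns. Section B.5 removes the idealization.

### B.3 The Reference Instance

Independently draw $Z_{il}\sim\mathcal N(0,1/m)$, $\mu_i\sim\mathcal N(\bar\mu_i,\delta/m)$, and $\tau$ uniformly from $\{T_1,\dots,2T_1-1\}$. Set $\theta_*:=\sum_i\mu_ie_i$.

In the preparation, measure $\sqrt N h_i$ and $\sqrt\nu f_l$ for all $i$ and $l$. Stage $s$ occupies rounds $\tau+2s-1$ and $\tau+2s$. In the first of these rounds, offer $y_s$ if the policy would accept it, and force $y_s$ otherwise. In the second, force $y_s'$. Idle in all other rounds.

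**Lemma 2.** At the start of stage $s$ the statistics form a state $(s,Y_s)$, where $Y_s\sim\Pi_s$ independently of $\tau$.

**Proof.** Both $y_s$ and $y_s'$ are played, whatever the policy does. By (6), their records are equivalent to records with vectors $\sqrt2p_sf_j$ and $\sqrt2qh_1$ and independent standard normal noises. So the stage adds $2q^2$ to the weight of $h_1$ and multiplies the weight of $f_j$ by $1+2\kappa=2^{J/n}$. The weights are therefore those in (8).

Records with vectors $c_kv$, deterministic $c_k$, and total weight $P=\sum c_k^2$ add $P(v^\top\theta_*+\zeta)v$ to $b$. Here $\zeta=\sum c_kg_k/P\sim\mathcal N(0,1/P)$. The claim follows because $h_i^\top\theta_*=\mu_i$ and $f_l^\top\theta_*=0$. $\square$

### B.4 The Disguised Instance

Fix a stage $s$ with coordinate $j$, and abbreviate $f:=f_j$ and $\rho:=\rho_s$. Put
$$\xi:=\sqrt{\frac{\delta\rho}\nu},\qquad\phi:=\sqrt{\frac{\delta\nu}{2\rho}}.$$
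Then
$$p_s\phi=q,\qquad\rho\phi=\frac{\xi\nu}{\sqrt2},\qquad\phi^2\le\frac\delta2.\tag{9}$$

The adversary draws a matrix $Z^0$ and a vector $\mu^0$, whose law is given below. It sets
$$h_i^0:=e_i+\sum_lZ^0_{il}f_l,\qquad\theta_*:=\phi f+\sum_i(\mu_i^0-\phi Z_{ij}^0)e_i.$$
Thus $(h_i^0)^\top\theta_*=\mu_i^0$.

**Preparation, first part.** For each $i$, measure $w_{i,0}:=\sqrt\Lambda\,h_i^0$ and call its noise $G_{i,0}$. For $k=0,\dots,J-1$, measure $w_{i,k}+\sqrt2\,\xi G_{i,k}f$ and call its noise $g_{i,k}$. By (6), this record and $(w_{i,k},G_{i,k})$ are equivalent to the record
$$(w_{i,k+1},G_{i,k+1}):=\Big(\sqrt2\,w_{i,k}+\xi G_{i,k}f,\ \frac{g_{i,k}+G_{i,k}}{\sqrt2}\Big)$$
together with the *residual record*
$$\Big(\xi G_{i,k}f,\ \frac{g_{i,k}-G_{i,k}}{\sqrt2}\Big).$$
Each $G_{i,k}$ is standard normal, and $\operatorname{Cov}(G_{i,k},G_{i,k'})=2^{-|k-k'|/2}$. By induction, $w_{i,J}=\sqrt N\,h_i$, where
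$$h_i=h_i^0+D_if,\qquad D_i:=\xi\sum_{k<J}\frac{G_{i,k}}{\sqrt{2^{k+1}\Lambda}}.$$
These $h_i$ correspond to the matrix $Z$ obtained from $Z^0$ by adding $D_i$ to entry $(i,j)$.

The residual records add $Qff^\top$ to $A$ and $(Q\phi+H)f$ to $b$, where
$$Q:=\xi^2\sum_i\sum_{k<J}G_{i,k}^2,\qquad H:=\frac\xi{\sqrt2}\sum_i\sum_{k<J}G_{i,k}(g_{i,k}-G_{i,k}).$$
By (9),
$$\mathbb EQ=\delta\rho,\qquad\mathbb EH=-\rho\phi.\tag{10}$$
The negative mean of $H$ will cancel the signal $\phi$.

**Preparation, second part.** Measure $\sqrt{N_{s,1}-N}\,h_1$, and measure $\sqrt{P_{s,l}}\,f_l$ for every $l\ne j$. Finally, measure $\sqrt{(\rho-Q)_+}\,f$ and call its noise $g$.

If $Q\le\rho$, the statistics now form a state $(s,Y)$ with
$$\widehat\mu_i=\mu_i^0+\phi D_i+\zeta_i,\qquad\widehat\phi_j=\phi+\frac{H+\sqrt{(\rho-Q)_+}\,g}\rho.\tag{11}$$
Here $\zeta_i\sim\mathcal N(0,1/N_{s,i})$ is a fixed linear function of $G_{i,J}$ and, for $i=1$, of the noise in the extra measurement of $h_1$. For $l\ne j$, the coordinates $\widehat\phi_l\sim\mathcal N(0,1/P_{s,l})$ are independent of everything else. We define $Y$ by the same formulas when $Q>\rho$.

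**The law of $(Z^0,\mu^0)$.** The pairs $(D_i,\ \phi D_i+\zeta_i)$ are fixed linear functions of the noises. They are therefore centered Gaussian vectors, independent of each other and of $(Z^0,\mu^0)$. Their covariance matrices $\Gamma_i$ do not depend on the law of $(Z^0,\mu^0)$.

Since $\sum_{k\ge1}2^{-k/2}=1+\sqrt2$, the triangle inequality in $L^2$ gives
$$\operatorname{Var}D_i\le6\xi^2/\Lambda\le6\delta/m.$$
Since $J\ge7$, we have $1/N\le\delta/(10m)$. Therefore
$$\operatorname{Var}(\phi D_i+\zeta_i)\le2\Big(\frac{3\delta^2}m+\frac\delta{10m}\Big)\le\frac\delta{2m}.$$
A $2\times2$ covariance matrix is dominated by twice its diagonal, so $\Gamma_i\preceq\operatorname{diag}(1/m,\delta/m)$. We may thus draw, independently over $i$,
$$(Z^0_{ij},\mu_i^0)\sim\mathcal N\Big((0,\bar\mu_i),\ \operatorname{diag}\Big(\frac1m,\ \frac\delta m+\frac1{N_{s,i}}\Big)-\Gamma_i\Big).\tag{12}$$
The other entries of $Z^0$ are independent $\mathcal N(0,1/m)$ variables.

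**After the preparation.** Idle through round $T_1$. In each later round, offer $y_s$ if the policy would decline it, and idle otherwise. The zero vector is played in both cases, so the state remains fixed.

**Lemma 3.** The law of $Y$ is within total variation distance $0.02$ of $\Pi_s$.

**Proof.** By (11) and (12), the coordinates of $Y$ other than $\widehat\phi_j$ have exactly the joint law prescribed by $\Pi_s$.

Condition on all randomness except $g$. This fixes those coordinates. By (10) and (11),
$$\sqrt\rho\,\widehat\phi_j\sim\mathcal N\big(W,(1-Q/\rho)_+\big),\qquad W:=\frac{H-\mathbb EH}{\sqrt\rho}.$$

For $0\le v<1$, the density of $\mathcal N(W,1)$ is at least $\sqrt{1-v}$ times that of $\mathcal N(W,1-v)$. The distance between these two laws is therefore at most $v$, and for $v\ge1$ this bound is trivial. The distance between $\mathcal N(W,1)$ and $\mathcal N(0,1)$ is at most $|W|/\sqrt{2\pi}\le0.4|W|$. Averaging over the conditioning, the law of $Y$ is within $\delta+0.4\,\mathbb E|W|$ of $\Pi_s$.

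It remains to bound $\mathbb E|W|$. The products $G_{i,k}g_{i,k}$ are uncorrelated, so their sum has variance $\nu$. Also
$$\operatorname{Var}\sum_{i,k}G_{i,k}^2=2m\sum_{k,k'<J}2^{-|k-k'|}\le6\nu.$$
Hence
$$\mathbb E|W|\le\frac{\xi(1+\sqrt6)\sqrt\nu}{\sqrt{2\rho}}\le2.5\sqrt\delta.$$
The distance is at most $\delta+\sqrt\delta<0.02$. $\square$

### B.5 Admissibility

For either instance, let $\mathcal E$ be the event that all of the following hold:

1. $\|\theta_*-e_1/2\|\le1/2$;
2. $|h_1^\top\theta_*-1/2|\le1/4$;
3. $\|h_1\|\le30$;
4. the preparation ends by round $T_1$;
5. in the disguised instance, $Q\le\rho$.

**Lemma 4.** In both instances, $\mathbb P(\mathcal E)\ge0.98$.

**Proof.** We apply Markov's inequality to each condition. The estimates below are for the disguised instance. The first four also hold for the reference instance, where the terms involving $\phi$, $D_i$ and $Q$ are absent.

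1. We have $\mathbb E\|\theta_*-e_1/2\|^2\le3\phi^2+2m(\delta/m+1/N)\le6\delta$. The failure probability is at most $24\delta$.
2. The variable $h_1^\top\theta_*=\mu_1^0+\phi D_1$ has mean $1/2$ and variance at most $3\delta$. The failure probability is at most $48\delta$.
3. We have $\mathbb E\|h_i\|^2=2$ for every $i$. The failure probability is at most $2/900$.
4. The length of the preparation is at most the number of measurements plus the final value of $\operatorname{tr}A$. There are at most $m(J+2)+1\le mN$ measurements. By (7) and (10),
$$\mathbb E\operatorname{tr}A\le2\sum_iN_{s,i}+m\Lambda+\mathbb EQ\le5mN.$$
The failure probability is at most $6mN/T_1\le30\delta$.
5. By (10), the failure probability is at most $\delta$.

The total is $103\delta+2/900<0.02$. $\square$

We now make the instances admissible. If condition 1 fails, replace $\theta_*$ by $0$ and idle throughout. Otherwise follow the idealized run through round $T_1$, and idle from then on unless $\mathcal E$ holds.

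All contexts used in the preparation lie in the unit ball. On $\mathcal E$ we have $\|\theta_*\|\le1$, and (7) gives $\|y_s\|,\|y_s'\|\le31\sqrt{8\delta}<1$. So the modified instances are admissible and agree with the idealized runs on $\mathcal E$. Off $\mathcal E$ we use only that regret is nonnegative.

### B.6 Completing the Proof

In the reference instance, on $\mathcal E$,
$$\theta_*^\top y_s=-q\,h_1^\top\theta_*\le-q/4.$$
Each accepted offer thus costs at least $q/4$. By Lemmas 2 and 4,
$$\mathcal W_T(\pi)\ge\frac q4\sum_{s=1}^M(\omega_s-0.02).\tag{13}$$

In the disguised instance for stage $s$, on $\mathcal E$, equation (9) gives
$$\theta_*^\top y_s=q(1-h_1^\top\theta_*)\ge q/4.$$
At least $T_1(1-\bar\chi_s(Y))$ offers are declined. By Lemmas 3 and 4,
$$\mathcal W_T(\pi)\ge\frac q4\,T_1(1-\omega_s-0.04)\quad\text{for every }s.\tag{14}$$

If every $\omega_s$ is at least $1/2$, apply (13). Otherwise apply (14) to a stage with $\omega_s<1/2$. Since $M,T_1\ge T/16$, both cases give $\mathcal W_T(\pi)\ge qT/160$. With (7), this proves (4).

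It remains to choose $m$ and $J$. Let $T_*:=8^7/\delta$.

If $T<T_*$, offer a unit vector $e$ in round 1. For one of the two parameters $\theta_*=\pm e$, the policy incurs regret $1\ge T/T_*$.

If $T\ge T_*$, take
$$m:=\min\big\{\lfloor d/2\rfloor,\lfloor\sqrt{T/T_*}\rfloor\big\},\qquad J:=\lfloor\log_8(\delta T/m^2)\rfloor.$$
Then $m\ge1$, $J\ge7$ and $mN=m^2J4^J\le m^28^J\le\delta T$, so (4) applies. There are two cases.

- If $m=\lfloor\sqrt{T/T_*}\rfloor$, then $mJ\sqrt T=\Omega(T)$.
- Otherwise $m\ge d/3$ and $T/d^2\le T/m^2<8^{J+1}/\delta$. Hence $mJ\sqrt T=\Omega(d\sqrt T\log(2+T/d^2))$.

All implied constants are universal. $\square$

## C Proof of Theorem 3

The upper bounds are Theorem 1 with $c=\sqrt2$ and $c=1$. For the lower bounds, fix $\eta\in(0,1/2)$ and take $T$ large. Put
$$n_0:=\lceil T/\log T\rceil,\qquad L:=(d-2)\log(T/\log^5T)=(d-2-o(1))\log T.$$

Let $\theta_*=e$ be a unit vector and let $U:=e^\perp$. Force $e$ in the first $n_0$ rounds. Then $\widehat c:=e^\top\widehat\theta_{n_0+1}$ tends to $1$ in probability.

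Only vectors in $U$ will be played afterwards. Hence $V_t$ stays block diagonal, $V_te=(n_0+\lambda)e$, and
$$\widehat\theta_t=\widehat c\,e+V_t^{-1}S_t,\qquad S_t:=\sum_{n_0<s<t}\varepsilon_sx_s.$$
Write $\beta_t:=\|S_t\|_{V_t^{-1}}$.

**Lemma 5.** Let $\sigma_t>0$, for $n_0<t\le T'$, be deterministic numbers with $\sum\sigma_t^2\le L$ and $\sigma_t^2\le L/n_0$. One can successively choose $x_t\in U$, as a function of the past, so that
$$\widehat\theta_t^\top x_t=0,\qquad\|x_t\|_{V_t^{-1}}=\sigma_t,\qquad\|x_t\|^2=\mathcal O(\log^{-3}T).$$
When these vectors are played,
$$\beta_t^2=\sum_{n_0<s<t}\frac{\sigma_s^2}{1+\sigma_s^2}\,\varepsilon_s^2.\tag{15}$$

**Proof.** Take a plane spanned by eigenvectors for the two smallest eigenvalues $\lambda_1\le\lambda_2$ of $V_t|_U$. It contains a nonzero vector orthogonal to $\widehat\theta_t$. Select one measurably and scale it to have width $\sigma_t$.

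All $d-1$ eigenvalues of $V_t|_U$ are at least $\lambda$, and $d-2$ of them are at least $\lambda_2$. Therefore
$$(\lambda_2/\lambda)^{d-2}\le\det(V_t|_U/\lambda)=\prod_{n_0<s<t}(1+\sigma_s^2)\le \exp(L).$$
It follows that
$$\|x_t\|^2\le\sigma_t^2\lambda_2\le\frac L{n_0}\cdot\frac{\lambda T}{\log^5T}=\mathcal O(\log^{-3}T).$$
Finally, $u_t=0$, and $B_t-\beta_t^2$ does not change with $t$. So (15) follows from (2). $\square$

**Proof of the lower bound in (a).** Apply Lemma 5 with $T'=T$ and $\sigma_t^2:=L/(2\sqrt{tT})$. When $\beta_t>0$, define
$$\Delta_t:=(1-\eta)^2\sigma_t\min\{\beta_t,\sqrt L\},\quad\gamma_t:=\Big(\sigma_t^2-\frac{\Delta_t^2}{n_0+\lambda}\Big)^{1/2},\quad z_t:=\Delta_te-\frac{\gamma_t}{\beta_t}S_t.$$
Since $L/n_0\to0$, we have $\gamma_t\ge(1-\eta)\sigma_t$ for large $T$. By construction, $\|z_t\|_{V_t^{-1}}=\sigma_t$.

The vector $z_t$ is an admissible context. Indeed, $\sigma_t^2=\mathcal O(T^{-1}\log^2T)$ and $\lambda_{\max}(V_t|_U)=\mathcal O(T\log^{-3}T)$, so
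$$\|z_t\|^2\le\sigma_t^2\big(L+\lambda_{\max}(V_t|_U)\big)=o(1).$$

If $\widehat c\le1+\eta$ and $\beta_t>0$, present $x_t$ and $z_t$, repeating one of them if $K>2$. Otherwise force $x_t$. In the first case the two arms have equal widths, and
$$\widehat\theta_t^\top z_t=\Delta_t\widehat c-\gamma_t\beta_t<0=\widehat\theta_t^\top x_t.$$
Every ridge index policy therefore plays $x_t$ and loses $\theta_*^\top(z_t-x_t)=\Delta_t$.

By (15), $\beta_t^2/L$ has mean $\sqrt{t/T}+o(1)$ and variance $o(1)$, uniformly over $n_0<t\le T$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we get
$$\mathbb E\min\{\beta_t,\sqrt L\}\ge\sqrt L\big((t/T)^{1/4}-o(1)\big).$$
Equation (15) also shows that $\beta_t$ is independent of $\widehat c$. Since $\sigma_t\sqrt L\,(t/T)^{1/4}=L/\sqrt{2T}$ and $\sum_t\sigma_t\le\sqrt{TL}$,
$$\mathbb E\mathcal R(T)\ge\big((1-\eta)^2-o(1)\big)L\sqrt{T/2}.$$
Let $\eta\to0$. $\square$

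**Proof of the lower bound in (b).** Apply Lemma 5 with $T'=2n_0$ and $\sigma_t^2:=L/n_0$, and force the vectors $x_t$. Let $S$ and $\beta$ be the resulting values of $S_t$ and $\beta_t$.

By (15), $\beta^2/L\to1$ in probability. Also $\mathbb E\|S\|^2=\mathcal O(n_0\log^{-3}T)$. So, with probability tending to one,
$$\widehat c\le1+\eta/2,\qquad|\beta^2/L-1|\le\eta,\qquad\|S\|^2\le n_0.$$
If this event fails, idle. Otherwise, in every round $t>2n_0$, offer
$$z_t:=\Delta_te-\frac S{\sqrt t},\qquad\Delta_t:=\frac{(1-\eta)\beta^2}{2\sqrt t}.$$
This context is admissible because $\|z_t\|^2\le1/2+o(1)$. As long as the statistics have not changed, its index is
$$-\frac{\beta^2}{2\sqrt t}+\Delta_t\Big(\widehat c+\frac{(1-\eta)\beta^2}{4(n_0+\lambda)}\Big)\le-\frac{\beta^2}{2\sqrt t}+(1+\eta)\Delta_t<0.$$
By induction, LinRBMLE declines every offer and the statistics never change. Its regret on this event is
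$$\sum_{t>2n_0}\Delta_t\ge\big((1-\eta)^2-o(1)\big)L\sqrt T.$$
Let $\eta\to0$. $\square$
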